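# NECESSARY AND SUFFICIENT CONDITIONS FOR THE EFFICIENCY OF A MULTICLASS PARTITIONING METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labelled vectors from $c$ classes in $\mathbb R^d$ are drawn independently from an unknown distribution. A tree is fully grown on $n_1$ of them, with thresholds at data values. Gelfand's (1982) termination algorithm then selects the subtree of least risk on $n_2$ others. A node holding $m$ vectors is cut so as to maximize the Kolmogorov-Smirnov distance between two classes, unless that distance is below $\tau(m)$, in which case a median cut is forced. We assume that $\tau(m)$ is nonincreasing, $m\tau(m)$ is nondecreasing, $n_1\to\infty$ and $n_1=O(n_2)$.

The rule is shown to be asymptotically Bayes risk efficient for every distribution if and only if $n_1/n_2\to0$ and either $d\le2$ or $\sum_m\tau(m)^2/m=\infty$. The risk and its test estimate then converge almost surely. In particular, forced cuts can be omitted altogether exactly when $d\le2$. The result also answers Gelfand's question of how to divide a single sample.

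## I. INTRODUCTION

This chapter describes the problem, places it in the literature, and lists the results.

### 1.1 Statement of the Problem and Previous Work

Let $(X,Y)$ have an arbitrary distribution on $\mathbb R^d\times\{1,\dots,c\}$, where $c\ge2$. Deciding $b$ when the class is $y$ costs $\ell(b,y)=\ell_y1\{b\ne y\}$, with $0<\ell_y\le1$. Write $R(T)$ for the expected loss of a rule $T$ given the data, and $R^*$ for the Bayes risk. A sequence of rules is *asymptotically efficient* if its risk tends to $R^*$ in probability.

Friedman [1] proposed growing a 2-class tree by maximizing a Kolmogorov-Smirnov (K-S) distance at each node. Gordon and Olshen [2] proved efficiency for a modified version. Gelfand [3, Theorem 4.2 and Corollary 4.2] extended their result to $c$ classes and to termination on a test sample. His result has three restrictions:

1. Every cut is moved into a central range of quantiles, and a median cut is forced on any coordinate not recently used.
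2. The marginal distributions are continuous. For the general case he refers to [2].
3. The limit is iterated: first the test size $n_2$ tends to infinity, and then the training size $n_1$.

He leaves open how $n_1$ and $n_2$ may grow together [3, (4.80)], and recommends $n_1\simeq n_2$ in practice [3, (3.16)].

The later general theorems of Breiman et al. [4], Lugosi and Nobel [5] and Nobel [6] assume that the cells shrink. Devroye, Györfi and Lugosi [7, Chapter 20] give examples on which impurity criteria fail. They also give an efficient greedy rule that cuts out whole boxes, and Biau and Devroye [8] give efficient rules built from median cuts, in both cases for nonatomic marginals.

Results for unmodified greedy cuts restrict the distribution. They assume an additive model [9], [10], [11], or a sufficient decrease of impurity in every box [12]. The closest is that of Zhang and Ma [11], whose covariance criterion selects the K-S cut when there are two classes.

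Gelfand's termination algorithm is a form of what is now called reduced error pruning. Its tendency to leave large trees is analyzed by Elomaa and Kääriäinen [13].

### 1.2 Chapter-by-Chapter Summary

Chapter 2 defines a partitioning algorithm that overrides the greedy cut only when the K-S distance falls below $\tau(m)$. Chapter 3 treats termination and sample division. Chapter 4 determines which $\tau$ suffice in each dimension and assembles the main result, Theorem 4.3. Chapter 5 states what remains open.

### 1.3 Contributions

Suppose that $\tau$ satisfies the monotonicity conditions (2.2), that $n_1\to\infty$, and that $n_1=O(n_2)$. We prove the following.

1. For $d\le2$ and $n_1/n_2\to0$, the unmodified multiclass K-S tree, terminated on the test sample, is almost surely efficient for every distribution. No density, continuity or model is assumed.
2. For $d\ge3$ and $n_1/n_2\to0$, efficiency for every distribution holds exactly when $\sum\tau(m)^2/m=\infty$. Thus $\tau(m)=(\log(m+2))^{-\alpha}$, $0\le\alpha\le1$, works exactly when $\alpha\le1/2$. If the series converges, there is a singular distribution for which no method of termination is efficient.
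3. The condition $n_1/n_2\to0$ is necessary in every dimension. Equal division fails.

We use Gelfand's pairwise K-S criterion [3, (2.24)–(2.27)], so losses enter only through labelling and termination. We sample labelled pairs, whereas he fixes the class sizes.

## II. TREE GENERATION

We now define the tree and measure the progress made by one cut.

### 2.1 Data and Tree Notation

The training and test samples are initial segments of two independent i.i.d. sequences of copies of $(X,Y)$. Their sizes are $N=n_1(n)$ and $n_2(n)$, with $n_1+n_2=n$. The corresponding empirical risks are $\hat R_1$ and $\hat R_2$.

A node is identified with its box $B$. Its *size* $m(B)$ is the number of training vectors in it. The symbols $E_B$ and $\operatorname{Cov}_B$ refer to the empirical distribution of these vectors and their labels. Let $q_a$ be the frequency of class $a$ in $B$, and $v_i$ the variance of coordinate $i$.

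A *half-space* is a set $H=\{x_i<t\}$ or its complement. Let $F(H)$ be the fraction of the vectors of $B$ that lie in $H$, and $F_a(H)$ the same fraction within class $a$. The half-space $\{x_i<t\}$ is a *cut* if $0<F(H)<1$ and $t$ is the $i$th coordinate of a training vector in $B$.

Let $D(B)$ be the maximum of $|F_a(H)-F_b(H)|$ over cuts $H$ and classes $a,b$ present in $B$. Put $D(B)=0$ if there is no cut. For every half-space and every class present,

$$\operatorname{Cov}_B(1\{Y=a\},1_H)=q_a\,(F_a(H)-F(H)),\qquad |F_a(H)-F(H)|\le D(B).\tag{2.1}$$

### 2.2 Multiclass Partitioning Algorithm

Fix a function $\tau\ge0$ on the positive integers such that

$$\tau(m)\text{ is nonincreasing},\qquad m\tau(m)\text{ is nondecreasing}.\tag{2.2}$$

Starting from $\mathbb R^d$, treat each node $B$ as follows.

1. If $B$ contains only one class, or has no cut, it is a leaf.
2. Otherwise, if $D(B)\ge\tau(m(B))$, make a cut attaining $D(B)$. This is a *greedy* cut.
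3. Otherwise make a *forced* cut, namely the most nearly equal division on one coordinate. The forced cuts along a path take the coordinates in the cyclic order $1,\dots,d$, skipping those that are constant in the node.

Every node receives the label $b$ minimizing $E_B\ell(b,Y)$. Ties go to the least coordinate, threshold or label. Call the resulting tree $T_0$. The choice $\tau\equiv0$ gives the unmodified K-S tree.

The algorithm is invariant under strictly increasing transformations of the coordinates. In Sections 2.3, 4.1 and 4.2 we may therefore assume that $X\in(0,1)^d$.

### 2.3 Effect of a Single Cut

Fix the training sample and choose one of its pairs uniformly at random. Write $P_N$ and $E_N$ for probability and expectation over this choice. Let $B_0\supset B_1\supset\cdots$ be the nodes containing the chosen vector, and put $m_t=m(B_t)$.

Along this path, $\sum_aq_a(1-q_a)$ and $v_1,\dots,v_d$ are supermartingales with values in $[0,1]$. Denote their expected one-step decreases at $B$ by $\Delta_0(B)$ and $\Delta_1(B),\dots,\Delta_d(B)$. Then

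$$E_N\sum_t\Delta_i(B_t)\le1,\qquad i=0,\dots,d.\tag{2.3}$$

Call $B$ *$\rho$-even* if every class present has frequency at least $\rho$. Let $\beta\le1/2$ be the fraction of $B$ sent to its smaller child.

**Lemma 2.1**

1. A greedy cut of a $\rho$-even node has $\Delta_0\ge\rho^2D^2/(2\beta(1-\beta))$.
2. Any cut on coordinate $i$ has $\Delta_i\ge\beta v_i^2$.
3. At a forced cut on coordinate $i$, all but a fraction $2\beta$ of the vectors share one value of $x_i$, and $\Delta_i\ge v_i^3/2$.

**Proof**

A cut $H$ lowers the variance of a function $f$ by $\operatorname{Cov}_B(f,1_H)^2/(\beta(1-\beta))$ on average. For (1), apply (2.1) to two classes attaining $D$, and use $(F_a-F)^2+(F_b-F)^2\ge D^2/2$.

For (2), let $H=\{x_i\ge t\}$. Then
$$\operatorname{Cov}_B(X_i,1_H)=E_B[(X_i-t)(1_H-F(H))]\ge\beta E_B|X_i-t|\ge\beta v_i.$$

For (3), let $z$ be a median value of coordinate $i$. The fractions strictly below and strictly above $z$ are at most $1/2$, and hence at most $\beta$ by the choice of the cut. Thus $v_i\le2\beta$, and (2) applies. ∎

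## III. TREE TERMINATION

Chapter 2 produced the full tree $T_0$. Here we ask when the test sample selects a good subtree of it.

### 3.1 Termination on the Test Sample

Write $T\subset T_0$ if $T$ is obtained by turning some nodes of $T_0$ into leaves, keeping their labels. Gelfand's algorithm [3, Theorem 3.1] finds the smallest $T_*\subset T_0$ that minimizes $\hat R_2$. The first lemma is the usual finite-class bound.

**Lemma 3.1**

If $n_1/n_2\to0$, then $\max_{T\subset T_0}|\hat R_2(T)-R(T)|\to0$ almost surely.

**Proof**

A subtree is determined by its internal nodes, so there are at most $2^{n_1}$ subtrees. By Hoeffding's inequality, the maximum exceeds $\varepsilon$ with probability at most $2^{n_1+1}e^{-2n_2\varepsilon^2}$. This is summable in $n$. ∎

### 3.2 Trees with Few Leaves

We count partitions as in [5]. Describing a tree by its leaf sizes avoids a logarithmic factor. For $0<\gamma\le1$ put $\theta(\gamma)=\gamma\log(24ed(c+1)/\gamma)$, which tends to $0$ with $\gamma$.

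**Lemma 3.2**

1. Trees of half-spaces with at most $\gamma N$ leaves, each leaf carrying one of $c+1$ marks, induce at most $e^{\theta(\gamma)N}$ marked partitions of any $2N$ points.
2. Almost surely, $\hat R_1(T_N)-R(T_N)\to0$ for every sequence of labelled trees $T_N$ with $o(N)$ leaves.

**Proof**

The shape, the coordinates and the number of points in each leaf determine how many points go left at each node. They therefore determine the partition. With $K$ leaves this gives at most $(4d(c+1))^K\binom{2N+K}{K}$ possibilities. Bounding the binomial coefficient by $(3e/\gamma)^{\gamma N}$ and summing over $K$ proves (1).

The Vapnik-Chervonenkis inequality [7, Theorem 12.5] concerns a class of sets with at most $s$ traces on $N$ points. It bounds the probability of a uniform deviation exceeding $\varepsilon$ by $8se^{-N\varepsilon^2/32}$. Apply it, for each $a$, to the sets $\{Y=a,\ T(X)\ne a\}$, choosing $\gamma$ with $\theta(\gamma)<\varepsilon^2/32$. The Borel-Cantelli lemma gives (2). ∎

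### 3.3 Test and Training Sample Division

**Theorem 3.1**

Let $X_1$ be uniform on $[0,1]$ and the other coordinates constant. Let $Y\in\{1,2\}$ be independent of $X$, with $P(Y=2)=1/4$ and unit losses. If $n_1/n_2$ is bounded away from $0$ and $\infty$ along a subsequence, then $T_*$ is not efficient, whatever $\tau$ is.

**Proof**

Sort the training vectors. Call a run of $m$ consecutive vectors *regular* if

- its K-S distance is at least $m^{-3/4}$, and
- every subrun of length at least $m^{1/4}/8$ has class 2 frequency in $[1/8,3/8]$.

If the first condition fails, (2.1) shows that the class 2 counts of any two subruns of equal length differ by at most $4m^{1/4}$. For two disjoint blocks of length $\lfloor m^{3/4}\rfloor$ this has probability $O(m^{-1/8})$, and there are $\lfloor m^{1/4}/2\rfloor$ independent pairs of blocks. Hoeffding's inequality handles the second condition. A given run is therefore irregular with probability $O(\exp(-b_0m^{1/4}))$ for some $b_0>0$.

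At most $m$ runs of length $m$ contain a given position. Hence there is a constant $K$ such that each position lies in an irregular run longer than $K$ with probability at most $1/2$.

In a regular node, a cut with $s$ vectors on one side has K-S distance at most $8s/m$. So both children have size at least $m^{1/4}/8$, whether the cut is greedy or forced. Each child therefore contains both classes and has label 1.

Form $T'\subset T_0$ by descending from the root and splitting only regular nodes of size greater than $K$. For $N>K$, its expected number of leaves of size at most $K$ is at least $N/(2K)$. Whenever such leaves exist, all leaves of $T'$ have label 1 and contain both classes. In each such leaf choose a class 2 vector. The spacing from it to the next vector, or to the point 1, is labelled 2 by $T_0$.

Put $\delta=1/(8K)$. Disregard the leaves whose length within $[0,1]$ exceeds $1/(\delta N)$, of which there are at most $\delta N$. Also disregard those whose chosen spacing is shorter than $\delta/N$, of which there are at most $\delta N$ in expectation. At least $N/(4K)$ leaves remain in expectation.

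Along the subsequence, each remaining leaf has probability bounded away from zero of receiving exactly one test vector, of class 2 and lying in the chosen spacing. Expanding that leaf fully then saves one test error. The expected number of errors saved is thus at least a constant times $n_2$, and the number never exceeds $n_2$. So for some $b>0$, with probability at least $b$, the tree $T_*$ makes at least $bn_2$ fewer test errors than the constant rule 1. Its class 2 region then contains at least $bn_2$ test vectors.

The probability that some subtree has a class 2 region of measure at most $\zeta$ containing that many test vectors is at most $2^{n_1+n_2}\zeta^{bn_2}$. For small $\zeta$ this tends to zero. Thus $R(T_*)\ge R^*+\zeta/2$ with probability at least $b-o(1)$ along the subsequence. ∎

## IV. ASYMPTOTIC RESULTS

By Chapter 3, it remains to decide when $T_0$ contains a nearly optimal subtree. We show that it does so for every distribution exactly when

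$$d\le2\qquad\text{or}\qquad\sum_{m=1}^\infty\frac{\tau(m)^2}{m}=\infty.\tag{4.1}$$

### 4.1 Small Children of Large Nodes

Without quantile restrictions, a large node might be removed a few vectors at a time. We show that sampling fluctuations prevent this. Call a node *$\varepsilon$-mixed* if $\max_aq_a\le1-\varepsilon$. Let $\nu_i(B)$ be the number of distinct values of coordinate $i$ among its training vectors.

**Lemma 4.1**

Given $\kappa,\varepsilon,\zeta>0$, there is an $M$ such that the following holds almost surely for all large $N$. Every family of disjoint $\varepsilon$-mixed nodes with $m(B)>M$ and $m(B)D(B)\le\kappa$ satisfies $\sum_B\nu_i(B)\le\zeta N$ for every $i$.

**Proof**

We use the double sample device of Vapnik and Chervonenkis. Draw $2N$ pairs and select among them by independent fair coins $\xi_l\in\{0,1\}$. Conditioned on exactly $N$ being selected, an event of probability at least $1/(2N+1)$, the selected pairs form a training sample. Fix the $2N$ pairs and the coordinate $i$.

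A violating family has $r\le N/M$ boxes. They are among the leaves of a tree with at most $(2d+1)r$ leaves. To see this, keep only the $r-1$ cuts at which the paths to the boxes branch, and then isolate each box with at most $2d$ further cuts.

Describe the family by its traces on the $2N$ points, a most frequent class $a_B$ in each box, and the frequency $q_B\in[1/c,1-\varepsilon]$ of that class. The numerators and denominators of the $q_B$ can be chosen in at most $\binom{N+r}{r}^2$ ways. By Lemma 3.2 there are at most $e^{3\theta((2d+1)/M)N}$ descriptions.

Fix a description whose traces have more than $\zeta N$ distinct values of $x_i$, counted box by box. Divide each trace into consecutive blocks with $s$ distinct values, discarding a remainder. There are at least $\zeta N/s-N/M$ blocks. If the description comes from a violating family, (2.1) gives
$$\Big|\sum_{l\in\text{block}}\xi_l\,\big(1\{Y^{(l)}=a_B\}-q_B\big)\Big|\le2\kappa$$
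for every block.

Each coefficient has modulus at least $\varepsilon'=\min(\varepsilon,1/c)$. By Erdős's form of the Littlewood-Offord inequality [14], such a sum of at least $s$ terms lies in a given interval shorter than $\varepsilon'$ with probability at most $s^{-1/2}$. Choose $s$ so that the displayed event has probability at most $1/2$. The blocks are independent, so a violation has probability at most
$$(2N+1)\,e^{3\theta((2d+1)/M)N}\,2^{-(\zeta/s-1/M)N}.$$
For large $M$ this is summable. ∎

Call a training vector *$\rho$-rare* if its class has frequency less than $\rho$ in some node containing it. For each class the maximal such nodes are disjoint, so at most $c\rho N$ vectors are $\rho$-rare. The maximal nodes of size at most $k$ are also disjoint. Hence

$$P_N\{\text{some }B_t\text{ with }m_t\le k\text{ contains a }\rho\text{-rare vector}\}\le ck\rho.\tag{4.2}$$

**Lemma 4.2**

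For every distribution and all $k,\varepsilon,\zeta>0$, there is an $M$ such that almost surely
$$\limsup_N P_N\{\text{for some }t,\ B_t\text{ is }\varepsilon\text{-mixed},\ m_t>M,\ m_{t+1}\le k\}\le\zeta.$$

**Proof**

Take $M\ge2k$. Call a cut a *shave* if its node is $\varepsilon$-mixed, has size greater than $M$, and has a child of size at most $k$. The vectors of that child are *lost*. It suffices to bound the number lost by a fixed multiple of $\zeta N$.

The nodes of size greater than $M$ are covered by at most $N/M$ paths from the root, because the minimal ones are disjoint. By Lemma 2.1(3), at a forced shave the coordinate being cut takes at most $2k+1$ values. Each path therefore has at most $2dk$ forced shaves, and these lose at most $2dk^2N/M$ vectors in all.

Put $\rho=\zeta/(ck)$. By (4.2), shaves whose small child contains a $\rho$-rare vector lose at most $\zeta N$ vectors.

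Any other shave is greedy, and sends at most a fraction $k/(\rho m(B))$ of each class to the small child. Thus $m(B)D(B)\le k/\rho$. Choose $u$ atoms or fewer of each marginal so that its other atoms have total mass at most $\zeta$. We sort the vectors lost at these shaves on coordinate $i$ by their value of $x_i$.

- *The value is a chosen atom.* Each path discards a given value at most once, so at most $ukN/M$ such vectors are lost.
- *The value is another atom.* By the strong law, there are eventually at most $2\zeta N$ such vectors.
- *The value is not an atom.* Such values are almost surely distinct. The vectors lie in the maximal $\varepsilon$-mixed nodes with $m>M$ and $mD\le k/\rho$. For large $M$, Lemma 4.1 eventually bounds their number by $\zeta N$.

For large $M$ the total is eventually at most $(3d+2)\zeta N$. ∎

### 4.2 Existence of a Nearly Optimal Subtree

Fix $\varepsilon\in(0,1)$. Lipschitz functions are dense in $L^1$ of the law of $X$. Approximating the indicator vector of a Bayes rule and projecting onto the probability simplex, we obtain a Lipschitz randomized rule $\psi=(\psi_1,\dots,\psi_c)$ with
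$$E\sum_b\psi_b(X)\ell(b,Y)\le R^*+\varepsilon.$$
Let $\Lambda\ge1$ be a Lipschitz constant of all the $\psi_b$ for the $\ell^1$ norm, and put $\delta=(\varepsilon/(cd\Lambda))^2$. Call $B$ *settled* if
$$e(B):=\min_bE_B\ell(b,Y)-E_B\sum_b\psi_b(X)\ell(b,Y)\le\varepsilon.$$
The next proof compares a function of one coordinate with the best cut, an idea used in [10] and [11].

**Lemma 4.3**

An unsettled node is $\varepsilon$-mixed and has $v_i\ge\delta$ for some $i$. If also $D(B)<\delta$, it has $v_i\ge\delta$ for at least two coordinates.

**Proof**

First, $e(B)\le1-\max_aq_a$. Next, bounding the minimum by the average with weights $E_B\psi_b$ gives
$$e(B)\le\sum_b|\operatorname{Cov}_B(\psi_b(X),\ell(b,Y))|.$$

Fix $i$, and obtain $f(x_i)$ from $\psi_b$ by setting the other coordinates equal to their means in $B$. Replacing $\psi_b$ by $f$ changes the covariance by at most $\Lambda\sum_{i'\ne i}\sqrt{v_{i'}}$. The covariance with $f$ has modulus at most $\Lambda\sqrt{v_i}$. It also has modulus at most $\Lambda D(B)$, by (2.1) and the identity $f(x)=f(1)-\int_0^1f'(t)1\{x<t\}\,dt$. So for every $i$,
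$$e(B)\le c\Lambda\Big(\min(D(B),\sqrt{v_i})+\sum_{i'\ne i}\sqrt{v_{i'}}\Big).$$
The assertions follow. ∎

In particular, the leaves of $T_0$ are settled. Let $\bar t$ be the first time at which $B_t$ is settled. We measure node size on the scale
$$G(m)=\sum_{l\le m}\frac{\tau(l)^2}{l}\quad\text{if the series in (4.1) diverges},\qquad G(m)=\log m\quad\text{otherwise}.$$
In both cases $G$ is nondecreasing and unbounded.

**Lemma 4.4**

Assume (4.1). Given $\rho,\zeta\in(0,1)$, there is an integer $K$, independent of $N$ and of the sample, such that the following holds with $P_N$-probability at least $1-\zeta$. Among the steps $t<\bar t$ at which $B_t$ is $\rho$-even, one can remove at most $K$ so that the sum of $G(m_t)-G(m_{t+1})$ over the rest is at most $K$.

**Proof**

We first bound the number of forced cuts. Suppose an unsettled node is reached after $ds$ forced cuts. Some coordinate $i$ has $v_i\ge\delta$ there. It was never skipped, so it has received at least $s$ forced cuts.

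Let $0<\delta'<\delta$. By Lemma 2.1(3) and (2.3), the probability that $s$ such cuts occur at nodes with $v_i\ge\delta'$ is at most $2/(s\delta'^3)$. Otherwise the supermartingale $v_i$ has risen from below $\delta'$ to at least $\delta$, which has probability at most $\delta'/\delta$. Take $\delta'$ small and then $s$ large. With probability at least $1-\zeta/2$, at most $ds$ forced cuts then precede $\bar t$. Remove these steps.

Suppose the series diverges. By (2.2), for $m'\le m$,
$$G(m)-G(m')\le m^2\tau(m)^2\sum_{l>m'}l^{-3}\le\frac{m^2\tau(m)^2}{2m'^2}.$$
The expected decrease of $G$ at one cut is therefore at most $\tau(m)^2/(2\beta(1-\beta))$. At a greedy cut of a $\rho$-even node, this is at most $\Delta_0/\rho^2$ by Lemma 2.1(1). By (2.3), the expected total decrease over these steps is at most $\rho^{-2}$. Markov's inequality completes this case.

Suppose the series converges, so that $d\le2$. By Lemma 4.3, an unsettled node has either $D\ge\delta$ or $v_i\ge\delta$ for every $i$. In both cases Lemma 2.1 gives $\sum_{i=0}^d\Delta_i\ge\rho^2\delta^2\beta$ at a greedy cut of a $\rho$-even unsettled node. The sum of $\beta$ over these steps thus has expectation at most $3/(\rho\delta)^2$.

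This expectation is also the expected number of these steps at which the path enters the smaller child, one child being so designated when the sizes are equal. Remove those steps. Each remaining step lowers $\log m$ by $-\log(1-\beta)\le2\beta$. Apply Markov's inequality again. ∎

**Theorem 4.1**

Assume (2.2) and (4.1). For every distribution and every $\varepsilon\in(0,1)$, almost surely there are subtrees $T^\varepsilon\subset T_0$ with $o(N)$ leaves and $\limsup\hat R_1(T^\varepsilon)\le R^*+2\varepsilon$. Consequently
$$\min_{T\subset T_0}R(T)\to R^*\qquad\text{almost surely}.$$

**Proof**

Let $T^\varepsilon$ stop each path at its first settled node. Its training risk exceeds that of $\psi$ by at most $\varepsilon$, so the strong law gives the risk bound. It has $NE_N[1/m_{\bar t}]$ leaves. We must therefore show that $P_N\{m_{\bar t}\le k\}\to0$ for every $k$.

Fix a training sequence for which Lemma 4.2 holds for all integers $k$ and rational $\zeta$. We prove by downward induction on $h$ that, for every $k$,

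$$P_N\{\text{some }B_t,\ t\le\bar t,\text{ has size at most }k\text{ and at least }h\text{ classes}\}\to0.\tag{4.3}$$

The case $h=c+1$ is trivial, and $h=1$ is what we need.

Assume (4.3) for $h+1$. Given $k$ and a rational $\zeta\in(0,1)$, put $\rho=\zeta/(ck)$ and take $K$ from Lemma 4.4. Set $k_0=k$. For $i=0,\dots,K$, choose $k_i'$ with $G(k_i')>G(k_i)+K$. Then use Lemma 4.2 to choose $k_{i+1}\ge k_i'$ so that a step before $\bar t$ from size greater than $k_{i+1}$ to size at most $k_i'$ has limiting probability at most $\zeta/(K+1)$. Put $M=k_{K+1}$.

Outside an event of probability $3\zeta+o(1)$, all of the following hold:

- none of these steps occurs;
- the conclusion of Lemma 4.4 holds;
- no node on the path of size at most $k$ contains a $\rho$-rare vector;
- no node $B_t$, $t\le\bar t$, of size at most $M$ has more than $h$ classes.

Suppose that the event in (4.3) also occurs, at a node $B$, and that $N>M$. Every ancestor of $B$ of size at most $M$ has exactly the classes of $B$. It is $\rho$-even, because $B$ contains no $\rho$-rare vector.

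Let $t_i$ be the first time at which $m_t\le k_i$. Then $m_{t_{i+1}}>k_i'$, so $G$ falls by more than $K$ during the steps $t_{i+1}\le t<t_i$. Each of these $K+1$ disjoint periods must contain a removed step. This contradicts Lemma 4.4 and proves (4.3).

Lemma 3.2(2) now gives $\limsup R(T^\varepsilon)\le R^*+2\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

### 4.3 A Distribution in Three Dimensions

Checkerboard patterns are the standard way to hide information from the marginals (see [7, Chapter 20]). Hiding it at the root is not enough here, since a forced or accidental cut may expose it. We arrange that one such cut instead sets off four more. After these, a third coordinate shows a K-S distance above $\tau$ at every scale, and it attracts all the cuts until the nodes have bounded size.

**Theorem 4.2**

Let $d\ge3$, let $\tau$ satisfy (2.2), and suppose $\sum\tau(m)^2/m<\infty$. Given any infinite set of training sizes, there are a 2-class distribution with unit losses and sizes $N_1<N_2<\cdots$ in that set such that
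$$\liminf_j\ E\Big[\min_{T\subset T_0}R(T)\Big]>R^*\qquad(N=N_j).$$

**Proof**

Coordinates beyond the third are constant. Use the labels $\pm1$, and put $\eta=E[Y\mid X]$. We have $\operatorname{Cov}_B(Y,1_H)=2q_+q_-(F_+-F_-)$. So a greedy cut maximizes the modulus of this covariance, and $D(B)$ is at least twice the maximum. Monotonicity gives $\sum_r\tau(2^r)^2<\infty$ and $\tau(m)\to0$.

Sets that differ by a null set are identified. We use the maximal inequality for Vapnik-Chervonenkis classes [15, Theorems 2.6.7 and 2.14.1] in the following form. For any distribution on $\mathbb R^3\times\{\pm1\}$ and any box $A$,

$$E\sup_{A',y}\big|\#(A'\times\{y\})-NP(A'\times\{y\})\big|\le K_0\sqrt{NP(A)}.\tag{4.4}$$

Here $A'$ ranges over boxes in $A$, the symbol $\#$ counts training pairs, and $K_0$ is an absolute constant.

*The law of $X$.* Take independent stages $(U_j,S_j)$, $j\ge1$, with $S_j=(S_{j1},\dots,S_{j4})\in\{\pm1\}^4$. The variable $U_j$ takes each of two *terminal* values $\bot,\top$ with probability $2^{-j-2}$, and then $S_j$ is uniform. Otherwise $U_j=(W_j,V_j)$ is uniform on $\mathcal W_j\times\mathcal V_j$. Here $\mathcal W_j$ consists of the multiples of $2^{-N_j}$ in $[0,1)$, and $\mathcal V_j$ is a finite ordered set. In this case $S_j$ is a function of $U_j$ such that

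$$P(S_j=s\mid W_j=w)=\tfrac1{16}\big[1+h_j(w)(s_1-s_3)(1-2s_4)\big].\tag{4.5}$$

The function $h_j$ is specified in Step 4. It has mean zero, is bounded by $1/12$, and has rational values, so a suitable $\mathcal V_j$ exists. Given only whether $U_j$ is terminal, the four signs are independent and fair.

Order the values of $U_j$ lexicographically, with $\bot$ first and $\top$ last. Let $\sigma\le\infty$ be the first terminal stage, so that $P(\sigma=\infty)\ge1/2$. Let $X_3$ be a real encoding of $(U_1,\dots,U_\sigma)$ that is strictly increasing for the lexicographic order.

Independently, let $J,J'$ be i.i.d. on $\{1,\dots,5\}$ with probabilities $(\frac12,\frac18,\frac18,\frac18,\frac18)$. With $10^{-\infty}=0$, put
$$Z_k=2\sum_{j<\sigma}10^{-j}S_{jk}+10^{-\sigma}S_{\sigma k},$$
$$X_1=J+Z_21\{J=3\}-Z_41\{J=4\},\qquad X_2=J'+Z_11\{J'=3\}-Z_31\{J'=4\}.$$

A *stage $j$ cell* $C$ is obtained by fixing nonterminal values of $U_1,\dots,U_{j-1}$. It is defined by an interval of $X_3$, and all stage $j$ cells have equal probability. Within $C$ the following are half-spaces:
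$$H_0=\{J\ge2\},$$
$$H_1=\{J'>3\}\cup\{J'=3,S_{j1}=1\},\qquad H_2=\{J>3\}\cup\{J=3,S_{j2}=1\},$$
$$H_3=\{J'<4\}\cup\{J'=4,S_{j3}=1\},\qquad H_4=\{J<4\}\cup\{J=4,S_{j4}=1\}.$$
They alternate between coordinates 1 and 2. Put $C_k=C\cap H_0\cap\dots\cap H_{k-1}$.

On the *fibre* $C\cap\{U_j=\bot\}$, the coordinate $X_3$ is constant, and $(X_1,X_2)$ charges every point of a $7\times7$ grid. The boundary of $H_k$ falls between two grid values, and no mass of $C$ lies strictly between them. Let $e_k$ be the unit mass at the inner value minus the unit mass at the outer one.

Choose $g_j$, with $|g_j|\le1$, that vanishes off the stage $j$ fibres and makes $g_j\,dP$ on each of them the same positive multiple of

$$\sum_{k=1}^410^k\,e_{k-1}\otimes e_k.\tag{4.6}$$

Each factor is placed on its own coordinate. All three marginals of this signed measure vanish.

*The labels.* Let $\chi(1),\dots,\chi(5)$ equal $0,-\frac12,1,-1,\frac12$, so that $E\chi(J)=0$. Let $\varphi_j$ be a function of $U_j$ with values in $(0,1]$ such that $\varphi_j(u)P(U_j=u)>\varphi_j(u')$ whenever $u'<u$. Define

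$$\eta=\tfrac14\chi(J)\chi(J')+\sum_j\varepsilon_j\varphi_j(U_j)1\{\sigma\ge j\}+\sum_j\varepsilon_j'g_j.\tag{4.7}$$

This is a function of $X$.

At stage $j$ we choose $\varepsilon_j'>0$, then $N_j$, then $h_j,\mathcal V_j,\varphi_j$, and finally $\varepsilon_j>0$. Step 1 attaches a margin $\mu_i>0$ to each completed stage. With $N_0=1$, we require
$$\varepsilon_j'\le2^{-j-4}\min(1/N_{j-1},\mu_1,\dots,\mu_{j-1}),\qquad\varepsilon_j\le2^{-j-4}\min(1/N_j,\mu_1,\dots,\mu_{j-1}).$$
The two sums in (4.7) then contribute at most $1/8$ in modulus.

Now fix $j$. Deleting the terms with $\varepsilon_i$, $i\ge j$, and $\varepsilon_i'$, $i>j$, changes the law of a sample of size $N_j$ by at most $2^{-j}$ in total variation. We compute probabilities with these terms deleted. The notation $o(1)$ refers to $N_j\to\infty$. By (4.4), it is uniform in all later choices.

*Step 1. With probability $1-o(1)$, every stage $j$ cell is a node with no forced cut above it.*

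Let $i<j$, and let $B$ be the part of a stage $i$ cell where $U_i\le u$, for some $u\ne\bot$. Put $A=\{U_i=u\}$. In this step, expectations and covariances are population quantities conditional on $B$.

The first term of (4.7) has zero covariance with every half-space, since $\chi(J')$ is independent of $(X_1,X_3)$ and $\chi(J)$ is independent of $(X_2,X_3)$. The same holds for the $g$ terms. The terms $\varphi_{i'}$ with $i'<i$ are constant.

Let $f$ be $\varepsilon_i\varphi_i(U_i)$ minus its mean. It is strictly positive on $A$ and strictly negative off $A$. For any half-space $H$,
$$\operatorname{Cov}(f,1_A)-\operatorname{Cov}(f,1_H)=E\big[|f|1_{A\triangle H}\big].$$
Unless $H$ agrees with $A$ on $B$, the probability of $A\triangle H$ is bounded below. On coordinate 3 this holds because the boundary of $A$ is flanked by two atoms, terminal at stage $i$ or $i+1$. On coordinate 1 it holds because $\{J=1\}$ lies on one side of $H$ and is independent of $A$. Coordinate 2 is similar.

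Thus the division along $A$ beats every other division, including the trivial one, by a margin $\mu_i>0$ that depends only on stages $1,\dots,i$. Later terms of (4.7) change each covariance by at most $\mu_i/8$. By (4.4) and $\tau(m)\to0$, with probability $1-o(1)$ the algorithm makes this division greedily at each of the finitely many sets $B$. Induction from the root proves the claim.

*Step 2. If a given stage $j$ cell $C$ is reached in this way, it is cut along $H_0$ on an event of probability at least $p-o(1)$, where $p>0$ is absolute.*

On $C$, every half-space has population covariance zero with $Y$. Condition on the number $m$ of training vectors in $C$, which tends to infinity in probability. Consider adding
$$Km^{-1/2}\big(1\{J=1\}-4\cdot1\{J=2\}\big)$$
to $\eta$. The division along $H_0$ then has covariance of modulus $K/(2\sqrt m)$, and all other divisions still have covariance zero. By (4.4), for a large absolute $K$ it is the unique empirical maximizer with probability at least $1/2$.

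The likelihood ratio of the altered sample to the original has second moment at most $(1+22K^2/m)^m$. By the Cauchy-Schwarz inequality, the same event has original probability at least $p=\frac14e^{-22K^2}$.

On this event a greedy cut is along $H_0$. A forced cut would be the first on its path, and hence on coordinate 1. Since $P(J=1)=1/2$, the most nearly equal division on that coordinate is also along $H_0$, with probability $1-o(1)$.

*Step 3. With probability $1-o(1)$, the cut at $C_k$ is greedy and along $H_k$, for $k=1,\dots,4$.*

Given the stages, average $\chi(J)$ times the indicator of the constraints that $C_k$ places on $X_1$. The result is $0$ or $S_{j2}/16$. For $\chi(J')$ and $X_2$ it is $0$, $S_{j1}/16$ or $(S_{j1}-S_{j3})/16$.

On $C$, the fair signs $S_{j1},S_{j3}$ are independent of $X_1$, and $S_{j2}$ is independent of $X_2$. Hence the first two marginals of $\chi(J)\chi(J')\,dP$ on $C_k$ vanish. Because (4.5) does not involve $s_2$, this measure also gives mass zero to each set $\{W_j=w\}$, as it does to each terminal value. A half-space on coordinate 3 splits at most one of these sets. So the first term of (4.7) contributes only $O(2^{-N_j})$ to any covariance on $C_k$.

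Now restrict (4.6) to $C_k$. Terms of index greater than $k$ are intact and have zero marginals. Term $k$ reduces to two opposite masses of size $10^k$, separated only by the division along $H_k$. Each earlier term retains at most one atom, and these atoms have total size less than $10^k/9$.

Up to a common positive factor, the covariance with $H_k$ is therefore at least $\frac89 10^k$, while every other division has covariance of modulus at most $\frac19 10^k$. This margin does not depend on $N_j$. The claim follows from (4.4) and $\tau(m)\to0$.

*Step 4. Below $C_5$, the cuts stay on coordinate 3.*

We have $P(C_5)=P(C)/64$. Given $C_5$ and $\sigma>j$, formula (4.5) shows that $W_j$ is uniform and that

$$P(J=a,J'=b\mid W_j=w)=\tfrac14\big[1+\chi(a)\chi(b)h_j(w)\big],\qquad a,b\in\{3,4\}.\tag{4.8}$$

Under the same conditioning, $E[Y\mid W_j=w]$ is a constant plus $h_j(w)/4$. Moreover, $X_1$ is determined by $J$ and the later stages, so it is independent of $(W_j,Y)$. The same is true of $X_2$.

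Put $\lambda=N_jP(C_5,\sigma>j)$, $L=\lfloor\log_2\lambda\rfloor$ and $\lambda_l=2^{-l}\lambda$. Let $r$ be a large integer, independent of $j$. For $0\le l\le L-r$ choose a rational $b_l$ between
$$128\,\tau(2^{L-l})+2^{-(L-l)/4}+2^{-j/2-l}$$
and twice this number. If $r$ and $j$ are large, then $\sum_lb_l^2\le10^{-4}$. This is where convergence of the series is needed. For the finitely many smaller $j$, take $h_j=0$.

Let $\omega_l$ equal $+1$ and $-1$ on the two halves of each dyadic interval of length $2^{-l}$. Define $h_j$ as the sum $\sum_lb_l\omega_l$, stopped as soon as a partial sum exceeds $1/24$ in modulus. Then $h_j$ has mean zero and $|h_j|\le1/12$. By Kolmogorov's inequality, the dyadic intervals on which stopping occurs have total length less than $0.06$.

Call $w\in\mathcal W_j$ *good* if it lies in $[1/4,3/4]$ and outside the concentric triples of these intervals. At least a quarter of $\mathcal W_j$ is good. Fix a good $w$.

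Let $I\subset[0,1)$ be an interval with grid endpoints that contains $w$, and suppose that $4\cdot2^{-l}\le|I|<8\cdot2^{-l}$ with $l\le L-r$. Then $I$ contains a dyadic interval $Q$ of length $2^{-l}$ adjacent to the one containing $w$. Since $w$ is good, the term $b_l\omega_l$ is present on $Q$. On $C_5\cap\{\sigma>j,W_j\in I\}$, therefore,
$$\operatorname{Cov}\big(Y,(\omega_l1_Q)(W_j)\big)=\frac{b_l|Q|}{4|I|}\ge\frac{b_l}{32}.$$
The function $\omega_l1_Q$ is a combination of three half-line indicators with coefficients $-1,2,-1$. So some half-space on coordinate 3 has covariance at least $b_l/128$. Those on coordinates 1 and 2 have covariance zero.

For each $l\le L-r$, apply (4.4) to the part of $C_5$ where $\sigma>j$ and $|W_j-w|<8\cdot2^{-l}$. All the counts in (4.4) are within $\lambda_l^{2/3}$ of their means, for all these $l$, except with probability
$$O\Big(\sum_{l\le L-r}\lambda_l^{-1/6}\Big)=O(2^{-r/6}).$$
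Take $r$ large enough that this is at most $p/4$. Outside the exceptional event, the empirical covariances for all the intervals $I$ have error $O(\lambda_l^{-1/3})=O(2^{-r/12}b_l)$.

With probability $1-o(1)$, the training vectors of $C_5$ with $\sigma>j$ have distinct values of $W_j$, none equal to $w$. Also with probability $1-o(1)$, only $O(2^{-j}\lambda)$ training vectors of $C_5$ have $\sigma=j$. On these events no cut on coordinate 3 divides the *slab*
$$\Sigma=C_5\cap\{\sigma>j,\ W_j=w\}.$$

Consider a node that contains $\Sigma$ and is obtained from $C_5$ by cuts on coordinate 3. Its training vectors are those belonging to an interval $I\ni w$, possibly together with some having $\sigma=j$. The latter occur only if $I$ reaches an end of $[0,1)$, which forces $l\le4$. They change the covariances by $O(2^{-j})=O(2^{-j/2}b_l)$.

For large $r$ and $j$ the total error is less than $b_l/512$. The best cut is then on coordinate 3. Since the node has size $m\ge2^{L-l}$, we also have
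$$D\ge b_l/128\ge\tau(2^{L-l})\ge\tau(m),$$
so the cut is greedy. This continues until $\Sigma$ lies in a node $B_w$ with $|I|<4\cdot2^{r-L}$.

*Step 5. Every subtree makes errors on the slab.*

Call a point of $C_5$ *central* if $\sigma>j+s$ and the signs entering its first coordinate at stages $j+1,\dots,j+s$ all equal $+1$. Within $C_5$, the central points are those with the highest values of $X_1$ for $J=3$ and the lowest for $J=4$. They are thus defined by one interval of $X_1$.

Given $W_j$, a point is central with probability between $2^{-s-1}$ and $2^{-s}$. The expected number of central training vectors with $|W_j-w|<4\cdot2^{r-L}$ is at most $2^{r+5-s}$. Fix $s$, independent of $j$, so that this is at most $p/4$.

Take $j$ large, and choose $N_j$ so that the $o(1)$ terms together with $2^{-j}$ total at most $p/4$. For each cell $C$ and good $w$, the events of Steps 1–4 then hold, and $B_w$ contains no central training vector, with probability at least $p/4$ under the true law (4.7).

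Thresholds are training values. So on this event no cut on coordinate 1 or 3 separates central points of $\Sigma$, and every $T\subset T_0$ classifies them by $X_2$ alone.

Given $\sigma$, the signs after stage $j$ are independent and fair. Hence, by (4.8), given that a point is central in $\Sigma$ and given $X_2$, each of $J=3$ and $J=4$ has probability at least $11/24$. On $C_5$ the sign of $\eta$ is $\chi(J)\chi(J')$, and $|\eta|\ge1/8$. Every subtree therefore incurs excess risk at least $\frac18\cdot\frac13\cdot2^{-s-1}P(\Sigma)$ on $\Sigma$.

The slabs belonging to all cells and all good $w$ are disjoint, and have total probability at least $1/512$. Summing over them bounds $E[\min_TR(T)]-R^*$ below by a positive constant independent of $j$. ∎

### 4.4 Asymptotic Efficiency of the Combined Algorithm

We now combine the results on generation and termination.

**Theorem 4.3**

Fix $d\ge1$, $c\ge2$, and $\tau$ satisfying (2.2). Suppose that $n_1\to\infty$ and $n_1=O(n_2)$. The following are equivalent.

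1. For every distribution and all losses, $R(T_*)\to R^*$ in probability.
2. For every distribution and all losses, $R(T_*)\to R^*$ and $\hat R_2(T_*)\to R^*$ almost surely.
3. $n_1/n_2\to0$, and either $d\le2$ or $\sum_m\tau(m)^2/m=\infty$.

**Proof**

Since $T_*$ minimizes $\hat R_2$,
$$R(T_*)\le\min_{T\subset T_0}R(T)+2\max_{T\subset T_0}|\hat R_2(T)-R(T)|.$$
Thus Theorem 4.1 and Lemma 3.1 show that (3) implies (2). Clearly (2) implies (1).

If $n_1/n_2\not\to0$, Theorem 3.1 contradicts (1). If (4.1) fails, apply Theorem 4.2 to the set of values of $n_1(n)$. Risks are bounded, so this also contradicts (1). ∎

Equal division can be kept if the test sample is offered fewer candidates, in the manner of [4].

**Corollary 4.1**

Assume (2.2), (4.1), $n_1\to\infty$ and $n_1=O(n_2)$. For each $K\le n_1$, let $T_K$ minimize $\hat R_1$ among subtrees with at most $K$ leaves. Let $\hat K$ minimize $\hat R_2(T_K)$. Then $R(T_{\hat K})\to R^*$ almost surely for every distribution.

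**Proof**

Take $K$ to be the number of leaves of $T^\varepsilon$. Theorem 4.1 and Lemma 3.2(2) give $\limsup R(T_K)\le R^*+2\varepsilon$. There are only $n_1$ candidates, so Hoeffding's inequality gives $\max_K|\hat R_2(T_K)-R(T_K)|\to0$ almost surely. ∎

## V. CONCLUSIONS AND SUGGESTIONS FOR FURTHER WORK

### 5.1 Conclusions

Efficiency for all distributions does not require quantile restrictions on the greedy cuts. In one or two dimensions it requires no forced cuts either. In higher dimensions, for the algorithm of Section 2.2, the series $\sum\tau(m)^2/m$ determines how small a K-S distance may be accepted. A threshold at the level of sampling noise, such as a multiple of $m^{-1/2}$, is too low.

Minimizing the test risk over all subtrees has a cost that an iterated limit conceals. It succeeds when the training sample is a vanishing fraction of the data, and it can fail whenever the two samples are comparable.

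### 5.2 Suggestions for Further Work

The distribution in Theorem 4.2 is singular and has atoms, so that theorem says nothing about smaller families of distributions. We have not treated Gelfand's loss-weighted splitting criterion [3, (2.32)–(2.35)], or divisions for which $n_1/n_2$ is unbounded. We also do not know whether the second condition in (2.2) can be dropped.

## REFERENCES

[1] J. H. Friedman (1977), "A Recursive Partitioning Decision Rule for Nonparametric Classification," IEEE Trans. Computers, Vol. C-26, pp. 404-408.

[2] L. Gordon and R. A. Olshen (1978), "Asymptotically Efficient Solutions to the Classification Problem," Annals of Statistics, Vol. 6, pp. 515-533.

[3] S. B. Gelfand (1982), A Nonparametric Multiclass Partitioning Method for Classification, S.M. and Engineer thesis, Massachusetts Institute of Technology.

[4] L. Breiman, J. H. Friedman, R. A. Olshen and C. J. Stone (1984), Classification and Regression Trees, Belmont: Wadsworth.

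[5] G. Lugosi and A. Nobel (1996), "Consistency of Data-Driven Histogram Methods for Density Estimation and Classification," Annals of Statistics, Vol. 24, pp. 687-706.

[6] A. B. Nobel (2002), "Analysis of a Complexity-Based Pruning Scheme for Classification Trees," IEEE Trans. Information Theory, Vol. 48, pp. 2362-2368.

[7] L. Devroye, L. Györfi and G. Lugosi (1996), A Probabilistic Theory of Pattern Recognition, New York: Springer.

[8] G. Biau and L. Devroye (2013), "Cellular Tree Classifiers," arXiv:1301.4679.

[9] E. Scornet, G. Biau and J.-P. Vert (2015), "Consistency of Random Forests," Annals of Statistics, Vol. 43, pp. 1716-1741.

[10] J. M. Klusowski and P. M. Tian (2024), "Large Scale Prediction with Decision Trees," J. Amer. Stat. Assoc., Vol. 119, pp. 525-537.

[11] L. Zhang and W. Ma (2026), "Covariance-Driven Regression Trees: Reducing Overfitting in CART," arXiv:2601.07281.

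[12] C.-M. Chi, P. Vossler, Y. Fan and J. Lv (2022), "Asymptotic Properties of High-Dimensional Random Forests," Annals of Statistics, Vol. 50, pp. 3415-3438.

[13] T. Elomaa and M. Kääriäinen (2001), "An Analysis of Reduced Error Pruning," J. Artificial Intelligence Research, Vol. 15, pp. 163-187.

[14] P. Erdős (1945), "On a Lemma of Littlewood and Offord," Bull. Amer. Math. Soc., Vol. 51, pp. 898-902.

[15] A. W. van der Vaart and J. A. Wellner (1996), Weak Convergence and Empirical Processes, New York: Springer.
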